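# A short proof of the M-matrix property and inverse bound for the idealised PDDSparse matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PDDSparse algorithm reduces an elliptic boundary value problem to a linear system $G\vec u=\vec b$ on the subdomain interfaces. Replacing the interpolation cardinal functions by sincs and neglecting interpolation errors, Bernal and Morón-Vidal showed that $G$ is a nonsingular M-matrix and bounded $\|G^{-1}\|_\infty$ by a ratio of mean exit times. Under the same idealisation, we obtain both conclusions, with the same bound, from one application of the strong Markov property and one telescoping sum. The proof uses no irreducibility, no Perron-Frobenius theory and no condition on the shape of the tessellation. It also covers the non-idealised matrix whenever an explicit measure of the neglected terms is less than one.

**Keywords:** Domain decomposition, Feynman-Kac formula, M-matrix, first exit time, Neumann series, condition number.

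**MSC classifications:** 65N55, 65N75, 65F35, 15B48

## 1 Introduction

Probabilistic domain decomposition [1] computes the solution of an elliptic boundary value problem (BVP) on artificial interfaces by Monte Carlo simulation, after which the subdomain problems decouple. In the PDDSparse variant [5], each trajectory stops on leaving a small patch around its starting point. The unknown value at the exit point is interpolated from nearby interface values. The result is a sparse system $G\vec u=\vec b$, whose solvability and stability are not evident.

Bernal and Morón-Vidal [4] studied this system in an idealised regime, where the cardinal functions are sincs and interpolation errors are neglected. Their main result is that $G$ is then a nonsingular M-matrix with

$$
\|G^{-1}\|_\infty\le 1+\frac{\text{largest mean exit time from the domain}}{\text{smallest mean exit time from a patch}}
$$

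[4, Corollary 8 and Theorem 10]. After determining the signs of the entries, they split off the Dirichlet rows and prove, by induction over tessellations, that the remaining block is irreducible. Invertibility comes from the theorem on irreducibly diagonally dominant matrices. The M-matrix property comes from the theorems of Gershgorin and Perron-Frobenius. With $G^{-1}\ge0$ in hand, they bound the norm by applying PDDSparse to an auxiliary Poisson problem. This is the only earlier proof known to us.[^1]

We observe that the comparison function of that last step does all the work. Write $G=I-B$, and let $w$ be the mean exit time from the domain plus the smallest mean exit time $\theta$ from a patch. Crossing a patch uses up at least $\theta$ units of mean time, so $B\vec w\le\vec w-\theta\vec 1$. Summing this inequality along the powers of $B$ shows that the Neumann series converges, and bounds its sum. Everything between the signs and the norm bound can therefore be omitted, along with the restrictions on the tessellation in [4, Definition 3].

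The ingredients are not new. The comparison function, the sinc computation of Lemma 1 and the discs of Corollary 3 come from [4]. Certifying an M-matrix and bounding its inverse with one positive vector is classical; see [3, Chapter 6] and [2]. The telescoping sum is the one behind Foster's drift criterion for Markov chains [6, 7]. Our contribution is to combine them so that the structural analysis of $G$ becomes unnecessary. No result of [4], and none of these criteria, is used as a black box.

Section 2 defines $G$, and Section 3 states the idealisation. Section 4.1 contains the proof. Sections 4.2 and 4.3, on which the proof does not depend, treat the condition number of a model problem and the neglected errors. Section 5 concludes.

[^1]: Statement and equation numbers from [4] refer to the preprint of December 2023. We have not had access to the full text of the later journal version.

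## 2 The PDDSparse algorithm

### 2.1 The diffusion and its exit time

The setting is that of [4]. Let $\Omega\subset\mathbb R^2$ be a bounded domain, with boundary split into an absorbing part $\partial\Omega_A\ne\emptyset$ and a reflecting part $\partial\Omega_R$. The BVP is

$$
\mathcal Lu+cu+f=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega_A,\qquad \mathbf N^\top\nabla u=\varphi u+\psi\ \text{ on }\partial\Omega_R,
$$

where $\mathcal L$ is a second-order elliptic operator, $\mathbf N$ is the outward normal, and $c,\varphi\le0$.

Let $\mathbf X_t$ be the diffusion generated by $\mathcal L$, reflected on $\partial\Omega_R$ with local time $\xi_t$. Let $\tau^\Omega$ be the time at which it reaches $\partial\Omega_A$. The Feynman-Kac weight and the mean exit time are

$$
Y_t=\exp\Big(\int_0^t c(\mathbf X_s)\,ds+\int_0^t\varphi(\mathbf X_s)\,d\xi_s\Big)\in(0,1],\qquad T(\mathbf x)=\mathbb E[\tau^\Omega\mid\mathbf X_0=\mathbf x].
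$$

As in [4, Section 2.1], the data are regular enough for $\mathbf X$ to be a continuous strong Markov process and for $T$ to be bounded.

### 2.2 Discretisation

A square grid cuts $\Omega$ into subdomains. The grid lines carry *knots* $\mathbf x_1,\dots,\mathbf x_N$ with spacing $\Delta z$, and there are knots at the grid crossings and where the lines meet $\partial\Omega$. Knots on $\partial\Omega_A$ are *Dirichlet knots*; the others are *free*. As in [4, Theorem 10], no knot lies at a junction of $\partial\Omega_A$ and $\partial\Omega_R$. We write $\vec v=(v(\mathbf x_1),\dots,v(\mathbf x_N))^\top$ for the nodal values of a function $v$.

The *patch* of a free knot $\mathbf x_i$ is the union of the subdomains touching it. Its artificial boundary $\Gamma_i$ has up to four sides, labelled $O\in\{E,N,W,S\}$, on grid lines that avoid $\mathbf x_i$. Each side has a *stencil* $\mathcal S_i^O$ of knots on its line, possibly extending beyond its ends. The corresponding interpolation cardinal functions are $H_{ij}^O(z)$, where $z$ is the coordinate along the line.

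Let $\mathbb E_i$ denote expectation given $\mathbf X_0=\mathbf x_i$, and let $\tau_i^\#\le\tau^\Omega$ be the first hitting time of $\Gamma_i\cup\partial\Omega_A$. Put

$$
t_i=\mathbb E_i[\tau_i^\#],\qquad \theta=\min_{\mathbf x_i\text{ free}}t_i .
$$

A free knot is at a positive distance from $\Gamma_i\cup\partial\Omega_A$ and the paths are continuous, so $\theta>0$.

### 2.3 The linear system

Let $\rho_i^O\ge0$ be the $Y$-weighted density of exit points on side $O$, extended by zero to the whole line. Thus

$$
\mu_i(v):=\mathbb E_i\Big[Y_{\tau_i^\#}\,v(\mathbf X_{\tau_i^\#})\,\mathbb 1_{\{\mathbf X_{\tau_i^\#}\in\Gamma_i\}}\Big]=\sum_O\int v\,\rho_i^O\,dz .
$$

The PDDSparse matrix is $G=I-B$. The rows of $B$ vanish at Dirichlet knots, and at free knots

$$
B_{ij}=\sum_{O:\ \mathbf x_j\in\mathcal S_i^O}\int H_{ij}^O\,\rho_i^O\,dz. \tag{1}
$$

In particular $B_{ii}=0$. By (1), $(B\vec v)_i$ is $\mu_i$ applied to the interpolant of $v$. Hence

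$$
(B\vec v)_i=\mu_i(v)+e_i(v), \tag{2}
$$

where $e_i(v)$ is the interpolation error of $v$ integrated against the densities $\rho_i^O$.

## 3 Main approximation

The analysis in [4] is carried out under two simplifications, meant to describe small $\Delta z$.

**(H)** The cardinal functions are $H_{ij}^O(z)=s_j(z):=\operatorname{sinc}\big((z-z_j)/\Delta z\big)$, where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

**(I)** The interpolation errors of the exit densities, of the constant $1$, and of $T$ are dropped.

The first error in (I) is dropped in [4] between equations (22) and (23), and the second in Theorem 6. The third is dropped in the proof of Theorem 10, where the discrete solution of a Poisson problem is identified with the nodal values of the exact one.

We need only the following consequence, in which inequalities between vectors or matrices are entrywise.

**(P)** $B\ge0$, and $e_i(1)\le0$, $e_i(T)\le0$ at every free knot.

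**Lemma 1** *In the idealisation (H), (I), property (P) holds.*

*Proof.* The $s_k$ are the Fourier transforms of the orthogonal functions $\Delta z\,e^{2\pi\mathrm i z_k\nu}$ on $|\nu|<1/(2\Delta z)$. By Plancherel's theorem, $\int s_js_k\,dz=\Delta z\,\delta_{jk}$. Let $r=\rho_i^O-\sum_{\mathbf x_k\in\mathcal S_i^O}\rho_i^O(z_k)s_k$ be the interpolation error of the density. Under (H), each term of (1) equals

$$
\int s_j\,\rho_i^O\,dz=\Delta z\,\rho_i^O(z_j)+\int s_j\,r\,dz .
$$

Dropping $r$ leaves a nonnegative number. Dropping the other two errors in (I) gives $e_i(1)=e_i(T)=0$. □

**Remark 1** *Here, as in [4], (I) is a rule for discarding terms and not an identity, and some such rule is unavoidable. Let $z_j=j\Delta z$ lie beyond the end of a side whose density $\rho$ is not zero. Under (H) alone,*

$$
B_{ij}=(-1)^jF(z_j),\qquad F(y)=\frac{\Delta z}{\pi}\int\frac{\rho(z)\sin(\pi z/\Delta z)}{z-y}\,dz .
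$$

*The coefficients of $F$ in powers of $1/y$ are proportional to the moments of $\rho(z)\sin(\pi z/\Delta z)$, which cannot all vanish. So $F(y)$ has a fixed nonzero sign for large $y$, and a long enough stencil produces entries of both signs.*

*We therefore state the theorem under (P), which contains the idealised case and can also hold exactly (Remark 3). The discarded terms are restored in Section 4.3.*

## 4 Analysis of $G$

### 4.1 The M-matrix property and the norm of the inverse

Recall that $I-B$ is a nonsingular M-matrix if $B\ge0$ and the spectral radius of $B$ is less than one.

**Theorem 2** *In the setting of Section 2, assume (P); in particular, this covers the idealisation (H), (I). Then $G$ is a nonsingular M-matrix, diagonally dominant by rows, with $G^{-1}=\sum_{k\ge0}B^k\ge0$ and*

$$
\|G^{-1}\|_\infty\le K:=1+\frac{\max_i T(\mathbf x_i)}{\min_{\mathbf x_j\text{ free}}\mathbb E_j[\tau_j^\#]},\qquad \kappa_\infty(G)\le2K. \tag{3}
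$$

*Proof.* Let $w=\theta+T$. At a free knot, the strong Markov property at $\tau_i^\#$ gives $T(\mathbf x_i)=t_i+\mathbb E_i[T(\mathbf X_{\tau_i^\#})]$. Since $w\ge0$ and $Y\le1$,

$$
\mu_i(w)\le\mathbb E_i[w(\mathbf X_{\tau_i^\#})]=w(\mathbf x_i)-t_i. \tag{4}
$$

By (2) and (P), it follows that $(B\vec w)_i\le w(\mathbf x_i)-\theta$. This also holds at a Dirichlet knot, where the left side is zero. Thus

$$
\theta\vec1\le\vec w-B\vec w .
$$

Multiply by $B^k\ge0$ and sum over $0\le k<n$:

$$
\theta\sum_{k=0}^{n-1}B^k\vec1\ \le\ \vec w-B^n\vec w\ \le\ \vec w. \tag{5}
$$

The series $\sum_kB^k$ has nonnegative terms and bounded partial sums, so it converges. Hence $B^k\to0$, the spectral radius of $B$ is less than one, and the sum is $G^{-1}$. By (5), the row sums of $G^{-1}\ge0$ are at most $\max_i w(\mathbf x_i)/\theta=K$.

Finally, $(B\vec1)_i\le\mu_i(1)\le1$ at free knots, by (2) and (P). As $B_{ii}=0$, this gives diagonal dominance and $\|G\|_\infty\le2$. □

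**Remark 2** *Theorem 2 contains Corollary 8, Theorem 10 and Lemma 11(i) of [4]. Strict dominance of some row, an input there, is a consequence here: otherwise $G\vec1=\vec0$. The auxiliary Poisson problem of [4] has the matrix $G$ only when $c\equiv\varphi\equiv0$, whereas (4) covers all $c,\varphi\le0$ directly.*

### 4.2 The condition number of $G$

The growth rates in the three refinement scenarios of [4, Section 4.4] all follow from one inequality. For piecewise linear interpolation it requires no idealisation.

**Corollary 3** *Let $\mathcal L=\frac12\nabla^2$, with Dirichlet conditions on a square of side $L$. Divide the square into $m\times m$ subdomains of side $H$, where $m\ge2$ and $H\ge2\Delta z$. Assume either that (P) holds or that the interpolation is piecewise linear. Then $G$ is a nonsingular M-matrix and*

$$
\kappa_\infty(G)\le2+\frac{L^2}{\Delta z\,(H-\Delta z)}\le2+4N. \tag{6}
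$$

*Proof.* Brownian motion started at distance $r$ from the centre of a disc of radius $R$ leaves it in mean time $(R^2-r^2)/2$ [8, Example 7.4.2]. Let $V$ be this function for the disc circumscribed about $\Omega$. Then $T\le V\le L^2/4$.

A free knot that is not a crossing lies on a subdomain edge, at a distance $d\in[\Delta z,H-\Delta z]$ from one end. Its patch contains the disc with that edge as a diameter, so $t_i\ge d(H-d)/2$. At a crossing, the patch contains the disc of radius $H$ about the knot, so $t_i\ge H^2/2$. Therefore $\theta\ge\Delta z(H-\Delta z)/2$, and under (P) the first inequality of (6) follows from (3).

For piecewise linear interpolation, $B\ge0$ and $e_i(1)=0$. Moreover $e_i(V)\le0$, because $V$ is concave. The strong Markov property gives $V(\mathbf x_i)=t_i+\mathbb E_i[V(\mathbf X_{\tau_i^\#})]$, and $V\ge0$ on $\overline\Omega$. So the proof of Theorem 2 applies with $V$ in place of $T$ and yields the same inequality.

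The interior horizontal lines alone carry at least $(m-1)L/\Delta z\ge L^2/(2H\Delta z)$ knots. Together with $H-\Delta z\ge H/2$, this gives the second inequality. □

**Remark 3** *For Brownian motion in a disc with Dirichlet conditions, $T$ is itself concave. Piecewise linear interpolation then satisfies (P) exactly.*

### 4.3 Keeping the errors

We now assume none of (H), (I) and (P). Let $B$ be given by (1), for arbitrary cardinal functions. Let $\tilde B$ be any real $N\times N$ matrix whose Dirichlet rows vanish, such as $B$ itself or a Monte Carlo estimate of it. Write $\tilde B^\pm\ge0$ for its positive and negative parts, and $|\tilde B|=\tilde B^++\tilde B^-$.

With $w=\theta+T$, let $\varepsilon\ge0$ be the least number such that, at every free knot,

$$
e_i(w)+2(\tilde B^-\vec w)_i+\big((\tilde B-B)\vec w\big)_i\le\varepsilon\,t_i. \tag{7}
$$

The three terms measure interpolation error, entries of the wrong sign, and simulation error. If $\tilde B=B$ and (P) holds, then $\varepsilon=0$.

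**Theorem 4** *If $\varepsilon<1$, then $\tilde G=I-\tilde B$ is invertible and $\|\tilde G^{-1}\|_\infty\le K/(1-\varepsilon)$. Moreover, $\tilde G-\tilde B^-=I-\tilde B^+$ is a nonsingular M-matrix whose inverse obeys the same bound.*

*Proof.* By (2), the left side of (7) equals $(|\tilde B|\vec w)_i-\mu_i(w)$. Inequality (4) did not use (P), so

$$
(1-\varepsilon)\theta\vec1\le\vec w-|\tilde B|\vec w .
$$

Telescoping as in (5) gives $\sum_k|\tilde B|^k\vec1\le\vec w/\big((1-\varepsilon)\theta\big)$. This series dominates, entry by entry, the Neumann series of both $\tilde B$ and $\tilde B^+$. □

## 5 Conclusions

In the idealisation of [4], the solvability, M-matrix structure and stability of the PDDSparse system all follow from the inequality $B\vec w\le\vec w-\theta\vec1$. Irreducibility plays no role, and we have not reproved it.

For the Gaussian radial basis functions used in practice, Theorem 4 gives a sufficient condition for the same stability bound, up to the factor $1/(1-\varepsilon)$. We have not shown that this condition holds as $\Delta z\to0$. An unconditional bound for that matrix is established neither here nor in the preprint [4].
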